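# Estimation Beyond Diverging Moments: The Reach of Histograms in Multifractal Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian and symmetric stable coefficients have no moments of order $q\le-1$, and for a stability index $\alpha<2$ none of order $q\ge\alpha$. Gonçalves and Riedi estimate these critical orders from the empirical characteristic function and confine the multifractal partition function to the interval between them. We show that the same data carry the partition function of the scale parameters beyond this interval, and we find where this stops.

Assume that $\alpha$ is known and that the partition function exists as a limit. At an order where it is differentiable, let $f$ be the exponent counting the relevant coefficients and $b$ the exponent counting those which the noise brings to the same magnitude. If $2f>b$, a wavelet estimator is strongly consistent, under a dependence condition satisfied by the increments of fractional Brownian motion in multifractal time. If $2f<b$ and the coefficients are independent, no estimator is consistent over all arrays of scales. For Brownian or symmetric stable Lévy motion in binomial time we obtain an explicit closed range of orders. We construct time changes whose multifractal spectrum is cut off just outside this range, yet whose unordered increments at any one level have the binomial law up to an exponentially small error in total variation.

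**Key-words:** diverging moments, characteristic functions, wavelet transform, multifractal analysis, lower bounds.

## 1 Introduction

Moments of negative order probe the smooth parts of a signal, and thereby the decreasing half of its multifractal spectrum. Unfortunately, a coefficient whose density is positive and continuous at zero has no moment of order $q\le-1$. Heavy tails cause the same trouble for large positive orders.

Gonçalves and Riedi [10] locate the critical orders $\lambda^-$ and $\lambda^+$ by a wavelet analysis of the empirical characteristic function. They then discard the partition function outside $(\lambda^-,\lambda^+)$. Their multifractal example is fractional Brownian motion in binomial time, for which all orders $q\le-1$ are lost.

In that example, however, each coefficient is a product $\sigma Z$ of a scale parameter and a Gaussian variable. The scales hold the multifractal structure and have a finite partition function at every order. Only $Z$ is responsible for the divergence. We therefore ask how much of this partition function can be recovered from the empirical characteristic function, or equivalently from the unordered list of coefficients.

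Our approach rests on two observations. First, a suitable wavelet with sign-changing Fourier transform cancels, in expectation, the values which $Z$ makes very small or very large. Second, the fluctuations of these values remain, and are of the order of the square root of their number. So $2^{jf}$ coefficients of a given scale should be visible among $2^{jb}$ accidental values of that magnitude when $2f>b$.

For the $2^j$ coefficients $X_{j,k}$ of level $j$, the estimator takes three steps:

- with the function $\Psi$ of Lemma 3, compute $W_j(s)=\sum_k\Psi(sX_{j,k})$ and $V_j(s)=\sum_k\Psi^2(sX_{j,k})$ for dyadic $s$;
- keep those $s$ for which $W_j(s)$ is much larger than $\sqrt{1+V_j(s)}$;
- use the sum of $s^{-q}W_j(s)$ over these $s$ in place of $\sum_k|X_{j,k}|^q$.

We work with symmetric stable coefficients of known index, under the scaling and dependence assumptions of Section 2.2. Theorem 4 gives consistency when $2f>b$. Theorem 8 gives impossibility when $2f<b$, for independent coefficients.

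The alternatives in Theorem 8 are arbitrary arrays of scales. It is harder to find one that comes from a time change, since masses must then add up across all levels. Theorem 11 achieves this for the increments of Brownian and stable Lévy motion in binomial time, examined one level at a time. With weights $(1/4,3/4)$, the exact range of accessible orders is approximately $[-4.8,\infty)$ for Brownian motion, instead of $(-1,\infty)$. For Cauchy motion it is approximately $[-2.9,2.9]$, instead of $(-1,1)$.

## 2 Background

In this section we recall earlier approaches and fix the model. Logarithms are to base 2 unless written $\ln$. The constants $c,C>0$ may change from line to line.

### 2.1 Estimators at Orders with Diverging Moments

The usual remedies for negative orders rely on the positions of the coefficients. They include modulus maxima [2], wavelet leaders [14] and maxima of neighbouring increments [11]. Distributions of wavelet coefficients are studied in [15] as a source of upper bounds on the spectrum. Describing a histogram of increments as a Gaussian scale mixture is classical in turbulence [7], and a parametric fit then extrapolates to all orders. Our lower bounds show where the histogram ceases to support such an extrapolation. The obstruction differs from the linearization effect [1, 16], which sets in when the relevant coefficients are absent from the sample. In our examples exponentially many of them are still present at the threshold.

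Several of our tools have close precedents. Obtaining an unbiased kernel by Mellin inversion is the method of Belomestny and Goldenshluger [5] for multiplicative errors. Comparing a sparse population with the square root of a background underlies the detection boundaries of Ingster [13], Donoho and Jin [9] and Cai and Wu [6], and also appears in mean estimation with unequal variances [8]. Lemma 6 is a second moment bound for permutation mixtures, which Han and Niles-Weed [12] treat systematically. Barral [3] constructs measures with prescribed spectra. In Section 5 we must in addition reproduce the masses of a given cascade exactly, outside an exceptional set, at every level.

To our knowledge, neither the range of accessible orders nor such a rearrangement of a cascade has been obtained before.

### 2.2 Stable Coefficients and their Partition Function

Fix $\alpha\in(0,2]$ and let $\mathbb Ee^{iuZ}=e^{-|u|^\alpha}$. The density $g$ of $Z$ is even, positive, bounded and decreasing on $[0,\infty)$. For $\alpha<2$ it satisfies $g(x)\asymp(1+|x|)^{-1-\alpha}$; see [17]. Thus $\mathbb E|Z|^r<\infty$ exactly for $\lambda^-<r<\lambda^+$, where
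$$\lambda^-=-1,\qquad \lambda^+=\begin{cases}\alpha&\text{if }\alpha<2,\\ \infty&\text{if }\alpha=2.\end{cases}$$

We observe
$$X_{j,k}=\sigma_{j,k}Z_{j,k},\qquad j\ge1,\quad 0\le k<2^j,$$
where the scales $\sigma_{j,k}>0$ are unknown numbers and each $Z_{j,k}$ has the law of $Z$. The *histogram* of level $j$ is the unordered list of the exact values $X_{j,k}$. Put $S_j(q)=\sum_k\sigma_{j,k}^q$. We use two assumptions.

**(A1)** The limit $\tau(q)=1-\lim_j j^{-1}\log S_j(q)$ exists and is finite for every real $q$.

**(A2)** One of the following holds.

- (i) For some fixed $m_0$, each level is $m_0$-dependent in $k$.
- (ii) We have $\alpha=2$, each level is jointly Gaussian, and its correlations satisfy $\sup_{j,k}\sum_l|\rho_{j,k,l}|^{1/\delta}<\infty$ for some $\delta\in(0,1)$.

These assumptions put no restriction on the dependence between levels. The function $\tau$ is concave. On $(\lambda^-,\lambda^+)$ it is the scaling exponent of $2^{-j}\sum_k\mathbb E|X_{j,k}|^q$, as in [10]. Elsewhere it is the exponent left after the infinite factor $\mathbb E|Z|^q$ has been removed.

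**Definition 1** *Let $\tau$ be differentiable at $q$, and set*
$$h=\tau'(q),\qquad f=1+qh-\tau(q),\qquad b=\inf_{\lambda^-<r<\lambda^+}\{1+rh-\tau(r)\}.$$
*The order $q$ is called* visible *if $2f>b$, and* masked *if $2f<b$.*

The convex function $r\mapsto1+rh-\tau(r)$ is minimal at $r=q$. Hence $b\ge f$, with equality if $\lambda^-\le q\le\lambda^+$. For other $q$,
$$b=1+rh-\tau(r),\qquad\text{with } r=-1\text{ if }q<-1,\quad r=\alpha\text{ if }q>\lambda^+.\tag{1}$$
The meaning of $f$ is given by a standard large deviation argument.

**Lemma 2** *Assume (A1) and let $\tau$ be differentiable at $q$. There are integers $i_j$ with $i_j/j\to h$ such that*
$$N_j:=\#\{k:1\le2^{i_j}\sigma_{j,k}<2\}=2^{j(f+o(1))}.$$
*In particular $f\ge0$.*

**Proof**
By (A1) at the orders $\pm1$, all scales of level $j$ lie in $[2^{-Cj},2^{Cj}]$. They fall into $O(j)$ dyadic classes. Choose the class contributing most to $S_j(q)$. Then $N_j2^{-qi_j}=2^{j(1-\tau(q)+o(1))}$, while $N_j2^{-ri_j}\le C_rS_j(r)$ for every $r$. Any limit point $h'$ of $i_j/j$ therefore satisfies $\tau(r)\le\tau(q)+(r-q)h'$ for all $r$. This forces $h'=h$, and the estimate of $N_j$ follows. ◇

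## 3 Estimating Beyond the Critical Orders

As observed in [10], for an even wavelet with Fourier transform $\Psi$, the average of $\Psi(sX_{j,k})$ is the wavelet coefficient of the empirical characteristic function at the origin and at dilation $s$. There $\Psi$ has constant sign. By Tonelli's theorem, the integral $\int_0^\infty\mathbb E\Psi(s\sigma Z)s^{-q-1}ds$ then contains the factor $\mathbb E|Z|^q$ and diverges with it. We require positivity only after averaging over $Z$.

### 3.1 A wavelet with positive response to stable laws

**Lemma 3** *There is a real, even Schwartz function $\psi$ of mean zero whose Fourier transform $\Psi$ satisfies*
$$\mathbb E\Psi(\sigma Z)=K(\sigma):=e^{-(\ln\sigma)^2},\tag{2}$$
$$\mathbb E\Psi^2(\sigma Z)\le C_r\sigma^r\qquad(\lambda^-<r<\lambda^+)\tag{3}$$
*for all $\sigma>0$. All moments of $\Psi$ vanish. If $\alpha=2$, then $\Psi$ also vanishes to infinite order at zero.*

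**Proof**
The function $G(z)=\alpha\sqrt\pi\,e^{z^2/4}/\Gamma(z/\alpha)$ is entire. By Stirling's formula it decays faster than any power in each vertical strip. Set
$$\psi(u)=\frac1{4\pi i}\int_{\operatorname{Re}z=c}G(z)|u|^{z-1}dz\qquad(u\ne0).$$
The integral is real and does not depend on $c\in\mathbb R$. Moving $c$ shows that every derivative of $\psi$ is $O(|u|^a)$ for every real $a$. So $\psi$ extends to a Schwartz function which is flat at zero, and all moments of $\Psi$ vanish.

Taking $c>0$ and using Fubini's theorem,
$$\mathbb E\Psi(\sigma Z)=\int\psi(u)e^{-|\sigma u|^\alpha}du=\frac1{2\pi i}\int_{\operatorname{Re}z=c}\sqrt\pi\,e^{z^2/4}\sigma^{-z}dz=K(\sigma).$$

Mellin inversion gives $\int\psi(u)|u|^{-z}du=G(z)$. Since $G(0)=0$, the mean of $\psi$ is zero and $\Psi(x)=O(x^2)$. If $\alpha=2$, then $G(-2n)=0$ for all $n\ge0$, so $\Psi$ is flat at zero. In both cases $\Psi^2(x)\le C_r|x|^r$ for every $r<\lambda^+$, which gives (3). ◇

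For this wavelet and every real $q$,
$$\int_0^\infty\mathbb E\Psi(s\sigma Z)\,s^{-q-1}ds=\sqrt\pi\,e^{q^2/4}\sigma^q.$$
The estimator discretizes this integral and omits the dilations at which fluctuations dominate.

### 3.2 The estimator

With $W_j$ and $V_j$ as in the introduction, let $t_j=2^{\sqrt j}$ and
$$\mathcal K_j=\Big\{s=2^i:\ i\in\mathbb Z,\ |i|\le j^2,\ W_j(s)\ge t_j\sqrt{1+V_j(s)}\Big\}.$$
Define
$$\widehat S_j(q)=\sum_{s\in\mathcal K_j}s^{-q}W_j(s),\qquad \widehat\tau_j(q)=1-j^{-1}\log\widehat S_j(q),\tag{4}$$
with $\widehat\tau_j=+\infty$ if $\mathcal K_j$ is empty. This uses only $\alpha$ and the histogram of level $j$.

**Theorem 4** *Assume (A1) and (A2). With probability one, the following statements hold.*

1. *For all real $q$, $\liminf_j\widehat\tau_j(q)\ge\tau(q)$.*
2. *We have $\widehat\tau_j(q)\to\tau(q)$ at every visible order, and at the finite endpoints of every nonempty open interval of visible orders.*

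Before proving the theorem we bound the variances. Fix an integer $R\ge1$ and put $\omega(a)=\min(a,1/a)^R$. Dropping $j$ and $s$ from the notation, write
$$\overline W=\mathbb EW=\sum_kK(s\sigma_k),\qquad \overline V=\mathbb EV,\qquad U=\sum_k\omega(s\sigma_k).$$
Note that $0\le\overline W\le CU$. In case (A2)(i) we set $\delta=1$.

**Lemma 5** *Under (A2), uniformly in $j$ and $s$,*
$$\operatorname{var}W\le C\big(\overline V+U^{2-\delta}\big),\qquad \operatorname{var}V\le C\big(\overline V+(\overline V+U)^{2-\delta}\big).$$

**Proof**
Consider a set of pairs $(k,l)$ in which each index occurs a bounded number of times. By Cauchy–Schwarz and the boundedness of $\Psi$, it contributes at most $C\overline V$ to either variance. This settles case (i). In case (ii) it disposes of the pairs with $|\rho_{k,l}|>1/2$.

Now let $(Z,Z')$ be a Gaussian pair with correlation $|\rho|\le1/2$ and density $g_\rho$. Put $\Delta=g_\rho-g_0=\int_0^\rho\partial_tg_t\,dt$. Each Schwartz seminorm of $\Delta$ is $O(|\rho|)$, and $|\Delta(x,y)|\le C|\rho|e^{-|x|-|y|}$.

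Every Schwartz function $\varphi$ satisfies
$$\Big|\int\Psi(ax)\varphi(x)dx\Big|\le C\omega(a)\Big(\|\varphi^{(R)}\|_\infty+\int|x|^R|\varphi(x)|dx\Big).$$
For $a\ge1$, subtract the Taylor polynomial of $\varphi$ of degree $R-1$ and use the vanishing moments of $\Psi$. For $a\le1$, use $|\Psi(ax)|\le C|ax|^R$. Applying this bound in each variable of $\Delta$ gives
$$|\operatorname{cov}(\Psi(aZ),\Psi(a'Z'))|\le C|\rho|\,\omega(a)\omega(a').$$

With $\beta(a)=\min(a^R,1/a)$, the pointwise bound on $\Delta$ gives
$$|\operatorname{cov}(\Psi^2(aZ),\Psi^2(a'Z'))|\le C|\rho|\,\beta(a)\beta(a').$$
For $a\ge1$ we have $\mathbb E\Psi^2(aZ)\ge a^{-1}\int\Psi^2g$. Hence $\sum_k\beta(s\sigma_k)\le C(\overline V+U)$.

Finally, for numbers $0\le x_k\le1$, Hölder's inequality and (A2)(ii) yield
$$\sum_{k,l}|\rho_{k,l}|x_kx_l\le C\Big(\sum_kx_k\Big)^{2-\delta}.$$
Apply this with $x_k=\omega(s\sigma_k)$ and with $x_k=\beta(s\sigma_k)$. ◇

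**Proof of Theorem 4**
A deviation of more than $j^2$ standard deviations has probability at most $j^{-4}$, and level $j$ involves $2j^2+1$ dilations. By Borel–Cantelli, almost surely no such deviation of $W$ or $V$ occurs for large $j$. We work on this event, fix $q$ and take $R>|q|$. Lemma 5 gives
$$|W-\overline W|\le Cj^2\big(\overline V^{1/2}+U^{1-\delta/2}\big),\tag{5}$$
$$|V-\overline V|\le Cj^2\big(\overline V^{1/2}+(\overline V+U)^{1-\delta/2}\big).\tag{6}$$

*Upper bound on $\widehat S_j$.* Let $s\in\mathcal K_j$ with $j$ large. We bound the term $Cj^2\overline V^{1/2}$ of (5) in three cases.

- If $\overline V\le t_j$, it is at most $t_j/2\le W/2$.
- If $\overline V\ge\max(t_j,U)$, then (6) gives $V\ge\overline V/2$. The term is at most $t_j\sqrt V/2\le W/2$.
- If $\overline V\le U$, it is at most $Cj^2(1+U)$.

In all cases (5) yields $W\le Cj^2(1+U)$. Since $W\ge t_j$, we get $U\ge1$ and therefore $W\le Cj^2U$. Summing over dyadic $s$ and using $R>|q|$,
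$$\widehat S_j(q)\le Cj^2\sum_k\sigma_k^q\sum_s(s\sigma_k)^{-q}\omega(s\sigma_k)\le Cj^2S_j(q).$$
This proves the first statement.

*Lower bound on $\widehat S_j$.* Let $q$ be visible. Choose $r\in(\lambda^-,\lambda^+)$ such that $b'=1+rh-\tau(r)$ satisfies $f\le b'<2f$. In particular $f>0$. Take $s=2^{i_j}$ from Lemma 2. By that lemma, (2) and (3),
$$\overline W\ge2^{j(f+o(1))},\qquad U\le s^qS_j(q)=2^{j(f+o(1))},\qquad \overline V\le Cs^rS_j(r)=2^{j(b'+o(1))}.$$
Now (5) gives $W\ge\overline W/2$ for large $j$, and (6) gives $V\le2^{j(b'+o(1))}$. Since $f>b'/2$, the dilation $s$ belongs to $\mathcal K_j$. Thus
$$\widehat S_j(q)\ge s^{-q}W\ge2^{j(f-qh+o(1))}=2^{j(1-\tau(q)+o(1))},$$
which proves convergence at $q$.

*Endpoints.* The function $\widehat\tau_j$ is concave, so $\widehat\tau_j(q)\le2\widehat\tau_j(q+\varepsilon)-\widehat\tau_j(q+2\varepsilon)$. Choose a small $\varepsilon$, of the appropriate sign, for which both orders on the right are visible. Letting $j\to\infty$ and then $\varepsilon\to0$ gives $\limsup_j\widehat\tau_j(q)\le\tau(q)$. ◇

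## 4 The Limit of Estimation

We now show that the factor 2 in Definition 1 cannot be improved. Distances between laws are total variation distances, normalized to be at most 1.

### 4.1 Hiding coefficients in a histogram

**Lemma 6** *Consider independent variables, of which $n\ge1$ have law $P$ and $m$ have densities $\ell_1,\dots,\ell_m$ with respect to $P$. The law of their histogram is within*
$$x=n^{-1/2}\sum_i\|\ell_i\|_{L^2(P)}$$
*of the law of the histogram of $n+m$ independent variables of law $P$.*

**Proof**
List the variables in uniformly random order. Their density with respect to $P^{\otimes(n+m)}$ is $\ell(y)=\mathbb E_\pi\prod_i\ell_i(y_{\pi(i)})$, where $\pi$ is a uniform injection of $\{1,\dots,m\}$ into $\{1,\dots,n+m\}$. With an independent copy $\pi'$,
$$\int\ell^2\,dP^{\otimes(n+m)}=\mathbb E\prod_{(i,i'):\,\pi(i)=\pi'(i')}\langle\ell_i,\ell_{i'}\rangle.$$
Any prescribed set of $k$ coincidences has probability at most $n^{-k}$. The inner products are nonnegative, so the right side is at most
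$$\prod_{i,i'}\big(1+\langle\ell_i,\ell_{i'}\rangle/n\big)\le e^{x^2}.$$
The distance is therefore at most $\min\{1,\frac12(e^{x^2}-1)^{1/2}\}\le x$. ◇

**Lemma 7** *Let $r=-1$, or let $r=\alpha<2$. Suppose that a list of independent symmetric $\alpha$-stable variables contains $n\ge1$ variables with scales in $[\sigma_0,\frac54\sigma_0]$, and $m$ others with scales $\sigma_1,\dots,\sigma_m$ satisfying $(\sigma_i/\sigma_0)^r\ge\frac45$. Replacing these $m$ scales by $\sigma_0$ changes the law of the histogram by at most*
$$C\,(n\sigma_0^r)^{-1/2}\sum_{i=1}^m\sigma_i^{r/2},$$
*where $C$ depends only on $\alpha$.*

**Proof**
We may assume $\sigma_0=1$ and $m\ge1$. Write $g_a(x)=g(x/a)/a$. For $\alpha<2$, the estimate of $g$ in Section 2.2 gives $g_a/g\le C\max(a^{-1},a^\alpha)$. For $\alpha=2$ and $a^2<2$, direct integration gives $\int g_a^2/g=a^{-1}(2-a^2)^{-1/2}$. In both cases
$$1\le\int g_a^2/g\le Ca^r\qquad\text{whenever }a^r\ge\tfrac45.$$

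For $1\le a\le\frac54$ we have $g_a\ge\frac45g$. So each of the $n$ variables can be generated by tossing a coin and, with probability $\frac45$, drawing from $g$. Condition on the coins, and let $n'$ be the number of successes. Lemma 6 bounds the conditional distance by $C(n'+1)^{-1/2}\sum_i\sigma_i^{r/2}$; for $n'=0$ this bound is trivial. Adjoining the remaining independent variables cannot increase the distance. We conclude with Jensen's inequality and $\mathbb E(n'+1)^{-1}\le5/(4n)$. ◇

### 4.2 Masked orders

The next result applies to wavelet series with independent random coefficients, such as the randomly perturbed series built on measures in [4]. It holds at every given array of scales.

**Theorem 8** *Let all $Z_{j,k}$ be independent, let $\sigma$ satisfy (A1), and let $q$ be masked. For every $\varepsilon\in(0,1)$ there is an array $\tilde\sigma$ satisfying (A1), with partition function $\tilde\tau$, such that:*

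1. *$\tilde\tau=\tau$ on $(\lambda^-,\lambda^+)$, but $\tilde\tau(q)<\tau(q)$;*
2. *the joint laws of the histograms of all levels under $\sigma$ and $\tilde\sigma$ are within $\varepsilon$.*

*Moreover, even with access to the positions $k$, no sequence of estimators is consistent in probability at the order $q$ for all arrays with partition function $\tau$ or $\tilde\tau$.*

**Proof**
Since $b>2f\ge f$, we have $q<\lambda^-$ or $q>\lambda^+$. Take $r$ as in (1), so that $q/r>1$. Choose $d$ with $f<d<b/2$. At level $j$, put $\sigma_*=2^{-jh}$. Then
$$\sum_k(\sigma_k/\sigma_*)^r=2^{j(b+o(1))}.$$
The terms of this sum which are at least 1 contribute at most $\sum_k(\sigma_k/\sigma_*)^q=2^{j(f+o(1))}$, which is negligible.

Divide the other indices into $O(j)$ classes, within each of which the scales vary by a factor of at most $\frac54$. Some class, with $n$ elements and smallest scale $\sigma_0$, satisfies
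$$n(\sigma_0/\sigma_*)^r=2^{j(b+o(1))},\qquad(\sigma_*/\sigma_0)^r>1.$$
In particular $n\ge2^{j(b+o(1))}$. For $j\ge j_0$, define $\tilde\sigma$ by changing $m=\lceil2^{jd}\rceil\le n/2$ scales of this class to $\sigma_*$. Leave the earlier levels unchanged.

Removing at most half of a class changes each sum $S_j(q')$ by a bounded factor. Hence
$$\tilde\tau(q')=\min\{\tau(q'),\,1+q'h-d\}.$$
The first statement follows from $f<d<b$.

Compare both versions of level $j$ with the one in which the $m$ scales equal $\sigma_0$. By Lemma 7, the laws of their histograms are within
$$Cmn^{-1/2}(\sigma_*/\sigma_0)^{r/2}=2^{j(d-b/2+o(1))}.$$
These bounds are summable and the levels are independent. Taking $j_0$ large proves the second statement.

Finally, suppose that an estimator were consistent for all the arrays in question. Permuting the scales within levels preserves their partition function. By dominated convergence, the estimator remains consistent when each level is permuted uniformly at random. The two laws of the permuted data are within $\varepsilon<1$, so the estimator cannot converge in probability to different constants under them. ◇

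## 5 Applications

### 5.1 Processes in multifractal time

Let $\mu$ be an atomless probability measure with support $[0,1]$, and set
$$Y_\mu(t)=\xi(\mu[0,t]).$$
Here $\xi$ is either symmetric $\alpha$-stable Lévy motion, with $H=1/\alpha$, or fractional Brownian motion of index $H\in(0,1)$, with $\alpha=2$. We normalize $\xi(1)$ to have the law of $Z$. The increment of $Y_\mu$ over the dyadic interval $I_{j,k}$ has scale $\mu(I_{j,k})^H$.

**Lemma 9** *The dyadic increments of $Y_\mu$ satisfy (A2).*

**Proof**
For Lévy motion, including Brownian motion, they are independent. Consider fractional Brownian motion with $H\ne\frac12$, and two intervals with disjoint interiors, of lengths $a\le a'$ and at distance $d$. The covariance of the increments is a constant multiple of $\iint|x-y|^{2H-2}dx\,dy$ over the product of the intervals.

If $d\ge a'$, its modulus is at most $Caa'd^{2H-2}$. If $d<a'$, its modulus is at most the value for adjacent intervals, which is
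$$C\big|(a+a')^{2H}-a'^{2H}-a^{2H}\big|\le C\big(aa'^{2H-1}+a^{2H}\big).$$
In both cases
$$|\rho|\le C\Lambda^{-\kappa},\qquad\Lambda=\frac{(a'+d)^2}{aa'}\ge1,\qquad\kappa=\min(H,1-H).$$

Fix one interval of a partition and rescale it to length 1. Any other interval with $\Lambda\le T$ has length in $[1/T,T]$ and lies at distance at most $T$. There are $O(T^2)$ such intervals. So (A2)(ii) holds for any $\delta<\kappa/2$. ◇

Theorem 4 thus applies to every time change satisfying (A1).

**Parabolic partition functions.** Suppose that $\tau(q)=c_1q-c_2q^2/2$ for $|q|\le\sqrt{2/c_2}$, with $0<c_2<2$. For $-\sqrt{2/c_2}<q<-1$ we find $2f-b=1-c_2(q^2+q+\frac12)$. The visible orders therefore extend down to
$$-\tfrac12-\sqrt{1/c_2-\tfrac14}.$$
For $c_2=0.025$ this is about $-6.8$, whereas $f$ vanishes near $-8.9$.

### 5.2 The binomial cascade

Let $\mu$ now be the binomial measure with weights $p\in(0,\frac12)$ and $1-p$. Index the dyadic intervals $I_w$ by binary words, and let $a(w)$ count the letters of weight $p$. Thus $\mu(I_w)=p^{a(w)}(1-p)^{|w|-a(w)}$.

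Write $\mathcal E(\theta)$ for the entropy of a Bernoulli law and $D(\theta\|\theta')$ for the relative entropy of two Bernoulli laws. Set
$$\gamma(\theta)=-\theta\log p-(1-\theta)\log(1-p),\qquad\theta_q=\frac{p^{qH}}{p^{qH}+(1-p)^{qH}}.$$
The function $\gamma$ is increasing, and $\theta_q$ decreases from 1 to $\theta_\infty=0$. We have $\tau(q)=1-\log(p^{qH}+(1-p)^{qH})$, $\tau'(q)=H\gamma(\theta_q)$, and
$$1+rH\gamma(\theta)-\tau(r)=\mathcal E(\theta)+D(\theta\|\theta_r).\tag{7}$$
Hence $f=\mathcal E(\theta_q)>0$. Beyond the critical orders, with $r$ as in (1),
$$2f-b=F_r(\theta_q),\qquad F_r(\theta):=\mathcal E(\theta)-D(\theta\|\theta_r).$$

The function $F_r$ is strictly concave, positive at $\theta_r$, and negative at 0 and 1. So there are unique numbers $q^-<-1$ and, for $\alpha<2$, $q^+>\alpha$ with
$$\mathcal E(\theta_{q^-})=D(\theta_{q^-}\|\theta_{-1}),\qquad\mathcal E(\theta_{q^+})=D(\theta_{q^+}\|\theta_\alpha).\tag{8}$$
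Put $q^+=\infty$ if $\alpha=2$. The orders in $(q^-,q^+)$ are visible, and those outside its closure are masked. The numerical values in the introduction solve (8).

**Corollary 10** *For the increments of fractional Brownian motion or symmetric stable Lévy motion in binomial time, almost surely $\widehat\tau_j(q)\to\tau(q)$ for all real $q$ with $q^-\le q\le q^+$. The same holds for the coefficients $\int_0^1Y_\mu((k+t)2^{-j})\eta(t)\,dt$ of any nonzero integrable wavelet $\eta$ of mean zero supported in $[0,1]$.*

**Proof**
For increments, combine Theorem 4 and Lemma 9. By the self-similarity of $\mu$ and $\xi$, the wavelet coefficients have scales $c_\eta\mu(I_{j,k})^H$ with $c_\eta>0$. In the Lévy case they are independent within each level. In the fractional case the covariance kernel has constant sign off the diagonal. Their correlations are therefore bounded by a constant times those of the increments, in absolute value, and Theorem 4 applies again. ◇

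For Lévy motion the range of this corollary is exact, even when only time changes are allowed as alternatives.

**Theorem 11** *Let $\xi$ be symmetric $\alpha$-stable Lévy motion, $0<\alpha\le2$. Choose $q_1<q^-$. Choose a finite $q_2>q^+$ if $\alpha<2$, and put $q_2=\infty$ if $\alpha=2$. Write $\underline\theta=\theta_{q_2}$ and $\overline\theta=\theta_{q_1}$. There is an atomless probability measure $\nu$ with support $[0,1]$ and the following properties.*

1. *The increments of $Y_\nu$ satisfy (A1). Their partition function $\tau_\nu$ equals $\tau$ between $q_1$ and $q_2$, and is continued by tangent lines outside. In particular $\tau_\nu>\tau$ outside.*
2. *All dyadic local dimensions of $\nu$, upper or lower, lie in $[\gamma(\underline\theta),\gamma(\overline\theta)]$. For $\underline\theta<\theta<\overline\theta$, the points of dyadic local dimension $\gamma(\theta)$ form a set of Hausdorff dimension $\mathcal E(\theta)$, as they do for $\mu$.*
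3. *For every $j$, the laws of the histograms of the level $j$ increments of $Y_\mu$ and $Y_\nu$ are within $C2^{-cj}$.*

*Consequently, if $q<q^-$ or $q>q^+$, no sequence of estimators based on the histogram of level $j$ is consistent in probability at $q$ for both $\mu$ and all these measures $\nu$.*

### 5.3 Cutting off the spectrum of a cascade

Simply enlarging the smallest masses of $\mu$ would also change their descendants, which form a fixed fraction of every later level. Instead we keep all masses in a central range and change only their ancestry.

Fix $0\le\underline\theta<p$ and $\frac12<\overline\theta<1$. A word $w$ of length $j$ is *light* if $a(w)>\overline\theta j+1$, *heavy* if $a(w)<\underline\theta j-1$, and *central* otherwise. If $\underline\theta=0$, there are no heavy words.

**Proposition 12** *There are an atomless probability measure $\nu$ with support $[0,1]$ and, at each level $j$, a bijection $w\mapsto I'_w$ from words to dyadic intervals, such that, uniformly in $w$,*
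$$\begin{aligned}\nu(I'_w)&=\mu(I_w)&&\text{if $w$ is central,}\\ \log\nu(I'_w)&=-j\gamma(\overline\theta)+O(\log j)&&\text{if $w$ is light,}\\ \log\nu(I'_w)&=-j\gamma(\underline\theta)+O(\log j)&&\text{if $w$ is heavy.}\end{aligned}$$
*If all prefixes of $w$, including $w$, are central, then $I'_w=I_w$.*

**Proof**
We proceed in five steps.

*Step 1: excursions.* A child of a light word is never heavy, and vice versa. Call a non-central word $v$ with a central parent an *entrance*. Its *excursion* consists of $v$ and of the descendants reached from $v$ through non-central words only, these descendants being non-central themselves. The central children of words of the excursion are its *exits*. Each non-central word belongs to exactly one excursion.

Fix an entrance $v$. Let $\theta=\overline\theta$ if $v$ is light and $\theta=\underline\theta$ if it is heavy. Abbreviate $\mathcal E=\mathcal E(\theta)$ and $\gamma=\gamma(\theta)$. Since $\theta\notin\{\frac12,p\}$,
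$$0<\mathcal E<1,\qquad\mathcal E<\gamma.\tag{9}$$
If $w$ is the entrance or an exit, then $\big|a(w)-\theta|w|\big|\le2$, so
$$\mu(I_w)\asymp2^{-\gamma|w|}.\tag{10}$$
Here and below, constants do not depend on $v$. Because $\underline\theta<p<\overline\theta$, the law of large numbers shows that $\mu$-almost every path through $v$ reaches an exit. The masses of the exits therefore add up to $\mu(I_v)$.

*Step 2: counting.* Let $n_t$ be the number of words of the excursion lying $t$ generations below $v$. Then $n_0=1$, and there are $2n_t-n_{t+1}$ exits at depth $t+1$. We claim that
$$c(t+1)^{-2}2^{t\mathcal E}\le n_t\le C2^{t\mathcal E}.\tag{11}$$
Exchanging the two letters reduces the heavy case to the light one. So assume $\theta>\frac12$ and $1<a(v)-\theta|v|<2$.

If $vu$ belongs to the excursion and $|u|=t$, then $a(u)>\theta t-1$. Each such $u$ has probability at least $\frac{1-\theta}{\theta}2^{-t\mathcal E}$ under the Bernoulli law of parameter $\theta$. This gives the upper bound.

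For $t\ge1$ there are at least $c2^{t\mathcal E}/(t+1)$ words $u$ of length $t$ with $a(u)=\lceil\theta t\rceil$. By the classical cycle argument, each has a cyclic shift all of whose prefixes $u'$ satisfy $a(u')\ge\theta|u'|$: start just after a minimum of the partial sums $a(u')-\theta|u'|$. Appending this shift to $v$ gives a word of the excursion. A cyclic class has at most $t$ elements, which gives the lower bound.

*Step 3: a balanced tree.* We replace the excursion by a new tree with the same exits at the same depths. Its *inner nodes* at depth $t$ are numbered $0,\dots,n_t-1$. The parent of inner node $i$ at depth $t+1$ is
$$\lfloor i\,n_t/n_{t+1}\rfloor.$$
The inner children of $x$ consecutive inner nodes are consecutive, and there are at most $\lceil xn_{t+1}/n_t\rceil$ of them. Since $n_{t+1}\le2n_t$, each inner node has at most two inner children. This leaves exactly $2n_t-n_{t+1}$ vacancies at depth $t+1$. Fill them, in any order, with the exits of that depth.

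Fix an inner node at depth $t$, and let $j=|v|+t\ge t+1$ be its level. Let $d_k$ count its inner descendants $k$ generations later. Then $d_0=1$ and $d_{k+1}\le d_kn_{t+k+1}/n_{t+k}+1$. By (11),
$$d_k\le n_{t+k}\sum_{i=0}^k\frac1{n_{t+i}}\le Cj^22^{k\mathcal E}.\tag{12}$$

*Step 4: masses.* Exits keep their $\mu$-masses. An inner node receives the total mass of the exits below it in the new tree. These masses are additive, and by Step 1 the root has mass $\mu(I_v)$.

The node of Step 3 has at most $2d_{k-1}$ exits lying $k$ generations below it. By (9), (10) and (12), its mass is at most
$$Cj^2\sum_{k\ge1}2^{k\mathcal E}2^{-\gamma(j+k)}\le Cj^22^{-\gamma j}.$$
Since $\mathcal E<1$, (12) also gives $d_k<2^k$ for some $k\le C\log(j+1)$. There is thus an exit within $k$ generations of the node. By (10), its mass is at least $c(j+1)^{-C}2^{-\gamma j}$.

*Step 5: assembly.* Carry out this replacement for every excursion, identifying each new root with its entrance. Central words keep their masses and their two children, in the original order. Order the children of inner nodes arbitrarily.

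A nonempty central word either has a central parent or is an exit of exactly one excursion. So every vertex other than the empty word has exactly one parent, one level above it, and every vertex has two children. We have obtained a complete binary tree, which we identify with the tree of dyadic intervals. The masses are positive and additive, and their maximum at level $j$ tends to zero. They define the required measure $\nu$. At each depth, the inner nodes of a new tree are in bijection with the words of the excursion it replaces, which provides the map $w\mapsto I'_w$. ◇

**Proof of Theorem 11**
Since $H=1/\alpha$, we have $\theta_\alpha=p$. Thus $\underline\theta<p<\frac12<\theta_{-1}<\overline\theta$, and we may take $\nu$ from Proposition 12. At level $j$ there are at most $2^{j\mathcal E(\overline\theta)}$ light words and at most $2^{j\mathcal E(\underline\theta)}$ heavy ones.

*The partition function.* Group the central words by the value of $a(w)$. The light and heavy words contribute no more, at the exponential scale, than the extreme central groups. With (7) we obtain (A1) and
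$$\tau_\nu(q)=\min_{\underline\theta\le\theta\le\overline\theta}\{1+qH\gamma(\theta)-\mathcal E(\theta)\}=\tau(q)+\min_{\underline\theta\le\theta\le\overline\theta}D(\theta\|\theta_q).$$
This is the first statement.

*The spectrum.* The range of local dimensions follows directly from Proposition 12. Fix $\theta\in(\underline\theta,\overline\theta)$. For small $\varepsilon$ and large $j$, the intervals of level $j$ with mass exponent within $\varepsilon$ of $\gamma(\theta)$ correspond to central words. There are at most $2^{j(\mathcal E(\theta)+O(\varepsilon))}$ of them, so a covering bounds the dimension by $\mathcal E(\theta)$.

Conversely, the Bernoulli measure of parameter $\theta$ gives positive mass to the sequences whose prefixes are all central. To see this, prescribe a long initial word whose prefixes satisfy $\big|a(w)-\theta|w|\big|\le1$, and apply the strong law to the continuation. Along these sequences $\nu$ and $\mu$ agree, so almost all of them have local dimension $\gamma(\theta)$. The Bernoulli measure has exact dimension $\mathcal E(\theta)$, which gives the lower bound.

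*The histograms.* Under either measure, the increments of level $j$ are independent. The scales attached to central words are the same for both. For light words put $r=-1$ and $J=[\overline\theta,1]$. For heavy words, which occur only if $\alpha<2$, put $r=\alpha$ and $J=[0,\underline\theta]$. By the choice of $q_1$ and $q_2$, we have $\max_JF_r<0$ in both cases.

As background, take the central words with $a(w)=\lfloor\theta_rj\rfloor$. By (7), their number $n$ and their common scale $\sigma_0$ satisfy
$$n\sigma_0^r=2^{j(1-\tau(r)+o(1))}.$$
For large $j$, and under either measure, the scales $\sigma_i$ of the light or heavy words under consideration satisfy $(\sigma_i/\sigma_0)^r\ge1$ and
$$\sum_i\sigma_i^{r/2}\le2^{j\left(\max_{\theta\in J}\{\mathcal E(\theta)-rH\gamma(\theta)/2\}+o(1)\right)}.$$
By Lemma 7 and (7), replacing all these scales by $\sigma_0$ changes the law of the histogram by at most
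$$2^{j\left(\frac12\max_JF_r+o(1)\right)}\le C2^{-cj}.$$
Do this first for the light words and then for the heavy ones. The lists of scales obtained from $\mu$ and from $\nu$ are then identical, which proves the third statement.

For the last assertion, choose $q_1,q_2$ so that $q$ lies outside $[q_1,q_2]$. Then $\tau_\nu(q)\ne\tau(q)$. Yet any statistic of the level $j$ histogram which converges in probability to a constant under $\mu$ converges to the same constant under $\nu$. ◇

**Remark 13 (Several levels of increments)** Theorem 11 treats one level at a time for a reason. Each increment is the sum of its two children, and almost surely of no other pair. Exact histograms of consecutive levels therefore reveal the tree up to the exchange of siblings, and are no longer free of positional information. This does not happen for the independent coefficients of Theorem 8.

## Discussion and Conclusions

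We summarize our three results for Gaussian and symmetric stable coefficients of known index.

- The critical orders of [10] do not bound what the empirical characteristic function reveals. Under (A1) and (A2), the estimator (4) recovers the partition function of the scales at every order with $2f>b$. This includes a range of orders below $-1$ for fractional Brownian motion in binomial time, for every $H$.
- For independent coefficients with unrestricted scales, no method succeeds at an order with $2f<b$.
- For Brownian and stable Lévy motion in binomial time, the orders accessible from the histogram of increments at one level are exactly those between the numbers $q^-$ and $q^+$ of (8), finite endpoints included. The spectrum can be cut off arbitrarily close beyond them with an exponentially small effect on the law of that histogram.

These results are asymptotic, and the threshold $t_j$ has not been tuned for finite samples. We have not settled the case $2f=b$ for general arrays. Nor have we proved a matching lower bound for fractional Brownian motion with $H\ne\frac12$.
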